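\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\df}{\operatorname{def}}
\newcommand{\spn}{\operatorname{span}}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newenvironment{proof}{\noindent Proof.}{\hspace{\fill}$\Box$\par\medskip}

\begin{document}

\title{\bf Limits of Strong Dual Convergence for the Deflected Subgradient Algorithm in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Burachik and Liu proved that bounded dual sequences of the deflected subgradient algorithm DSG-1 converge strongly when the augmenting function $\sigma$ and the map $A$ in the Lagrangian satisfy $\sigma\ge\|A(\cdot)\|$. We show how far this hypothesis can be weakened, in terms of a codimension that we call the defect of $(A,\sigma)$. Suppose that $\|A(z)\|^2=O(\sigma(z))$ as $\sigma(z)\to0$. If the subproblem errors are only required to tend to zero, all bounded dual sequences converge strongly if and only if the defect is zero. If the subproblems are solved exactly, $A$ is bounded and linear, and $\sigma$ is convex, they all converge strongly if and only if the defect is finite. For every bounded linear $A$ and convex $\sigma$ of infinite defect, with no growth condition, we construct a linear program in $\ell^2$ on which the dual sequence of the exact method converges weakly and has no strongly convergent subsequence. One program serves for all admissible step-sizes and all initial data and parameters within a prescribed bound.
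\end{abstract}

\begin{verse}
{\em Key words}\/: {\sf Augmented Lagrangian; Deflected subgradient method; Hilbert space; Strong convergence; Counterexample.}
\end{verse}
\begin{verse}
{\bf AMS subject classifications.} {\sf 49M29; 90C26; 90C46; 90C48; 65K10.}
\end{verse}

\section{Introduction}

Augmented Lagrangian methods solve a constrained problem through a sequence of simpler ones, indexed by a multiplier and a penalty parameter. When the constraints take values in an infinite dimensional Hilbert space $H$, the usual arguments give only weak convergence of the multipliers. We ask which Lagrangians guarantee convergence in norm. For the problem of minimizing $f_0(x)$ subject to $h(x)=0$, the Lagrangians in question are
\[
l(x,y,c)=f_0(x)-\la A(h(x)),y\ra+c\,\sigma(h(x)),\qquad (y,c)\in H\times\R_+,
\]
where $A:H\to H$, and $\sigma\ge0$ vanishes only at the origin.

The deflected subgradient algorithm (DSG) goes back to Gasimov~\cite{Gas}, who worked in finite dimensions with $A=I$ and $\sigma$ a norm. Burachik, Iusem and Melo~\cite{BIM10} found step-sizes that give primal convergence, and Burachik and Kaya~\cite{BK} allowed a scaling matrix in the linear term. In~\cite{BIM13}, Burachik, Iusem and Melo passed to infinite dimensions and obtained weak convergence of the dual sequence.

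Burachik and Liu~\cite{BL}, building on an argument from~\cite{BIM15}, obtained strong convergence for a possibly nonlinear $A$. They assume that
\begin{itemize}
\item[${\bf(A_0)}$] $\sigma(z)\ge\|A(z)\|$ for all $z\in H$,
\end{itemize}
and show that every bounded dual sequence of their variant DSG-1 converges strongly to a dual solution \cite[Theorem 4.4(i)]{BL}. Under ${\bf(A_0)}$, a multiplier step is never longer than the accompanying increase of the penalty parameter, so a bounded dual sequence has finite length.

Some hypothesis of this kind is to be expected. For convex problems, the classical method of multipliers, with $\sigma=\frac12\|\cdot\|^2$, is the proximal point algorithm applied to the dual~\cite{Roc}. G\"uler~\cite{Gul}, using work of Baillon~\cite{Bai}, showed that the latter algorithm may converge only weakly. Hundal~\cite{Hun} did the same for alternating projections, and his construction led to further examples~\cite{BMR,BuC,BT}. These examples do not treat penalties between the norm and its square, such as $\|\cdot\|^{1.01}$, or penalties with an $L^1$ term on $L^2$. The general theory of Dolgopolik~\cite{Dol} covers many penalties, but its dual conclusions concern limit points and weak convergence. We know of no earlier necessary and sufficient condition on $(A,\sigma)$ for strong dual convergence.

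Let $C$ be the cone of those $y$ for which $\la A(\cdot),y\ra$ is majorized by a multiple of $\sigma$ wherever $\sigma$ is small. We call the algebraic codimension of $C-C$ the \emph{defect} of $(A,\sigma)$. Assumption ${\bf(A_0)}$ gives $C=H$. Our results are the following.
\begin{itemize}
\item[(i)] Defect zero suffices for strong convergence of bounded dual sequences, even though they may then have infinite length. Under a quadratic growth condition ${\bf(A_2)}$, which is weaker than ${\bf(A_0)}$, defect zero is also necessary when the errors are only required to tend to zero (Theorems~\ref{th:suff} and~\ref{th:inexact}). Here $A$ may be nonlinear and $\sigma$ nonconvex.
\item[(ii)] Let $A$ be bounded and linear, let $\sigma$ be convex, and assume ${\bf(A_2)}$. For the exact method, and for errors of order $\sigma(z_k)$, the necessary and sufficient condition is that the defect be finite (Corollary~\ref{cor:char}). Necessity comes from our main construction, a linear program on which no admissible choice of step-sizes gives strong convergence (Theorem~\ref{th:main}).
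\item[(iii)] If $\dim H=\infty$, $A=I$ and $\sigma$ is a function of the norm, then ${\bf(A_0)}$ is necessary near the origin, up to a constant factor (Corollary~\ref{cor:ex}).
\end{itemize}

The curve in our construction is Hundal's. Our contribution there is to force DSG-1 to follow it using only the infinite defect, although the penalty parameter changes and the step-sizes are not known in advance. The sufficiency proof adapts Orlicz's classical theorem on weakly unconditionally convergent series (see~\cite{Die}), and the necessity proof in (i) uses Maurey's sampling argument~\cite{Pis}.

Section~\ref{sec:pre} collects the tools. Section~\ref{sec:PD} recalls the duality scheme and studies the defect. Section~\ref{sec:DSG} contains the convergence theorem and the counterexamples, and Section~\ref{sec:end} concludes.

\section{Preliminaries}\label{sec:pre}

Throughout, $H$ is a real Hilbert space and $X$ a reflexive Banach space. We abbreviate weakly lower semicontinuous to w-lsc.

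\subsection{Functional Analysis Tools}

We use four standard facts. The first is in~\cite{Die}, the next two are in~\cite{BC}, and the last is Doob's inequality~\cite{Dur} applied to the norms of the partial sums.

\begin{fact}[Schur]\label{f:schur}
Weakly convergent sequences in $\ell^1$ converge in norm. Hence every bounded linear $U:H\to\ell^1$ is compact, and $\sup_{\|y\|\le1}\sum_{k\ge n}|(Uy)_k|\to0$ as $n\to\infty$.
\end{fact}

\begin{fact}[Opial]\label{f:opial}
A bounded sequence $\{y_k\}\subset H$ converges weakly if $\{\|y_k-y\|\}$ converges for each of its weak accumulation points $y$.
\end{fact}

\begin{fact}[sum rule]\label{f:sum}
If $p_1,p_2:H\to\R$ are convex and continuous, then $\partial(p_1+p_2)=\partial p_1+\partial p_2$.
\end{fact}

\begin{fact}[maximal inequality]\label{f:doob}
If $W_1,\dots,W_N$ are independent, finitely valued random vectors in $H$ with mean zero, then $\mathbb E\max_{m\le N}\|\sum_{l\le m}W_l\|^2\le4\sum_{l\le N}\mathbb E\|W_l\|^2$.
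\end{fact}

\subsection{A Polygonal Version of Hundal's Curve}

Let $\{e_n\}_{n\ge0}\subset H$ be orthonormal. Divide the quarter circle from $e_n$ to $e_{n+1}$, which we call quarter $n$, into $2^{n+5}$ equal arcs. List all division points in order as $\xi_0=e_0,\xi_1,\xi_2,\dots$. Let $\theta_j$ be the angle between $\xi_j$ and $\xi_{j+1}$, and let $n(j)$ be the quarter containing both. Put $u_0:=e_0$ and $u_{j+1}:=\la u_j,\xi_{j+1}\ra\xi_{j+1}$. Write
\[
u_{j+1}-u_j=\ell_jd_j,\qquad \ell_j>0,\quad\|d_j\|=1,
\]
and call the segment $[u_j,u_{j+1}]$ edge $j$.

\begin{lemma}[properties of the polygon]\label{lem:poly}
Let $u$ lie on edge $j$, and let $n=n(j)$.
\begin{itemize}
\item[(a)] $u$ is a nonnegative combination of $e_n$ and $e_{n+1}$, and $0.9\le\|u\|\le1$.
\item[(b)] $\la d_j,u\ra\le0$, and $\la d_i,u\ra\ge0$ for all $i<j$.
\item[(c)] The edges of quarter $n$ have total length at most $\pi/2$, and the last has direction $-e_n$.
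\end{itemize}
\end{lemma}
\begin{proof}
Write $\xi_{j+1}=\cos\phi\,e_n+\sin\phi\,e_{n+1}$ with $0<\phi\le\pi/2$. Then
\[
d_j=-\sin\phi\,e_n+\cos\phi\,e_{n+1},\qquad \ell_j=\|u_j\|\sin\theta_j,\qquad \|u_{j+1}\|=\|u_j\|\cos\theta_j .
\]
This gives (c), and also $\|u_{j+1}\|^2\ge1-\sum_i\theta_i^2=1-\pi^2/64>0.81$. Since $u=u_{j+1}-td_j$ with $0\le t\le\ell_j$ and $d_j\perp u_{j+1}$, we obtain (a) and $\la d_j,u\ra\le0$.

For the rest of (b) it suffices to show that $\la d_j,\xi_l\ra\ge0$ for all $j$ and all $l>j$. If $\xi_l=\cos\psi\,e_n+\sin\psi\,e_{n+1}$ with $\phi\le\psi\le\pi/2$, this product is $\sin(\psi-\phi)\ge0$. Otherwise $\xi_l$ lies in a later quarter, and the product is $\cos\phi\,\la e_{n+1},\xi_l\ra\ge0$.
\end{proof}

\section{Primal and Dual Problems}\label{sec:PD}

\subsection{Theoretical Framework}

We work in the setting of~\cite{BL}. A \emph{problem} is given by a w-lsc function $f:X\times H\to\R\cup\{+\infty\}$ such that $\varphi:=f(\cdot,0)$ is proper and $f$ is weakly level-compact. The latter means that, for all $\bar z\in H$ and $t\in\R$, the sets $\{x:f(x,z)\le t\}$ lie in one weakly compact set as $z$ ranges over some weak neighbourhood of $\bar z$. These requirements amount to (H0)--(H2) in~\cite{BL}. The primal value is $M_P:=\inf\varphi$.

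An \emph{augmenting function} is a w-lsc function $\sigma:H\to[0,+\infty]$ that vanishes exactly at $0$ and for which $\{\sigma\le t\}$ is bounded for some $t>0$. From now on $\sigma$ is an augmenting function and $A:H\to H$ is a map with $A(0)=0$. The semicontinuity assumption ${\bf(A_1)}$ of~\cite{BL} plays no role below. With the convention $0\cdot(+\infty)=+\infty$, define
\[
\Phi_{(y,c)}(x,z):=f(x,z)-\la A(z),y\ra+c\,\sigma(z),\qquad q(y,c):=\inf_{x,z}\Phi_{(y,c)}(x,z).
\]
The dual problem is to maximize $q$ over $H\times\R_+$, and its value is $M_D$. As an infimum of continuous affine functions, $q$ is weakly upper semicontinuous. Taking $z=0$ shows that $M_D\le M_P$.

We do not assume ${\bf(A_0)}$. Some of our results use the following consequence of it, which also holds for $A=I$ and $\sigma=\|\cdot\|^2$.
\begin{itemize}
\item[${\bf(A_2)}$] There are $L,\bar\delta>0$ such that $\|A(z)\|^2\le L\sigma(z)$ whenever $\sigma(z)\le\bar\delta$.
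\end{itemize}
We always take $\bar\delta$ so small that $\{\sigma\le\bar\delta\}$ is bounded.

\begin{remark}[equality constrained problems]\rm
All our examples have the form
\begin{equation}\label{eq:E}
\min f_0(x)\quad\text{s.t.}\quad x\in Q,\quad Tx=0,
\end{equation}
where $Q\ni0$ is weakly compact, $T:X\to H$ is bounded and linear, and $f_0$ is finite and w-lsc on $Q$. We set $f(x,z):=f_0(x)$ if $x\in Q$ and $Tx=z$, and $f(x,z):=+\infty$ otherwise. This $f$ is w-lsc and its level sets in $x$ lie in $Q$, so it defines a problem.
\end{remark}

\subsection{Properties of the Pair $(A,\sigma)$}

\begin{definition}[defect]
Let $C$ be the convex cone of all $y\in H$ for which there is an integer $n\ge1$ with
\begin{equation}\label{eq:C}
\la A(z),y\ra\le n\,\sigma(z)\quad\text{whenever }\sigma(z)\le1/n.
\end{equation}
The \emph{defect} is $\df(A,\sigma):=\dim\big(H/(C-C)\big)\in\{0,1,\dots,\infty\}$. No closure is taken.
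\end{definition}

If $A$ is bounded and linear and $\sigma$ is convex, then applying \eqref{eq:C} to $tz$ for small $t>0$ gives
\begin{equation}\label{eq:Cconv}
C=\{y\in H: A^*y\in n\,\partial\sigma(0)\text{ for some }n\ge1\}.
\end{equation}

We next show that a positive defect provides directions in which the multiplier can move back and forth at almost no cost in penalty. For $\delta>0$ and $v\in H$, let
\[
p_\delta(v):=\inf\Big\{\Big\|v-\sum_it_iA(z_i)\Big\|+\sum_it_i\sigma(z_i)\Big\},
\]
where the infimum is over all finite families with $t_i\ge0$ and $\sigma(z_i)\le\delta$.

\begin{lemma}[directions of small cost]\label{lem:cheap}
Let $\delta,\varepsilon>0$, and let $F\subset H$ be a finite dimensional subspace with $\dim F<\df(A,\sigma)$. There is a unit vector $e\in F^\perp$ with $p_\delta(e)+p_\delta(-e)<\varepsilon$.
\end{lemma}
\begin{proof}
The function $p:=p_\delta$ is sublinear and $0\le p\le\|\cdot\|$, so it is continuous. Since $p(A(z))\le\sigma(z)$ whenever $\sigma(z)\le\delta$, we have $\partial p(0)\subset C$.

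Suppose that $p(e)+p(-e)\ge\varepsilon\|e\|$ on $F^\perp$, and let $\|y\|\le\varepsilon$. By the Hahn--Banach theorem, the restriction of $\la y,\cdot\ra$ to $F^\perp$ extends to a functional $\la y',\cdot\ra$ majorized by $p(\cdot)+p(-\,\cdot)$ on $H$. Then $y-y'\in F$, and Fact~\ref{f:sum} gives $y'\in\partial p(0)-\partial p(0)\subset C-C$. Thus $H=F+(C-C)$, which contradicts $\dim F<\df(A,\sigma)$.
\end{proof}

The next definition isolates the property that our main construction needs.

\begin{definition}[flat pair]\label{def:flat}
The pair $(A,\sigma)$ is \emph{flat} if, for every sequence of positive numbers $\{\varepsilon_n\}$, there is an orthonormal sequence $\{e_n\}$ with the following property. For every $n$, every unit vector $d\in\spn\{e_n,e_{n+1}\}$ and every $\rho>0$, there are $\lambda\in(0,\rho]$ and $\zeta\in H$ with $\|\zeta\|\le\rho$ and
\begin{equation}\label{eq:flat}
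\|A(\zeta)+\lambda d\|+\sigma(\zeta)\le\lambda\varepsilon_n.
\end{equation}
\end{definition}

\begin{lemma}[two classes of flat pairs]\label{lem:flat}
The pair $(A,\sigma)$ is flat in each of the following cases.
\begin{itemize}
\item[(a)] $A$ is bounded and linear, $\sigma$ is convex, and $\df(A,\sigma)=\infty$.
\item[(b)] $\dim H=\infty$, $A=I$, $\sigma=\omega(\|\cdot\|)$, and $\liminf_{t\downarrow0}\omega(t)/t=0$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) By Lemma~\ref{lem:cheap}, choose orthonormal vectors $e_n$ successively so that
\[
p_1(e_n)+p_1(-e_n)<\tfrac12\min\{\varepsilon_0,\dots,\varepsilon_n\}.
\]
For a unit vector $d\in\spn\{e_n,e_{n+1}\}$, sublinearity gives $p_1(-d)<\varepsilon_n$. Hence some finite family satisfies $\|d+\sum t_iAz_i\|+\sum t_i\sigma(z_i)<\varepsilon_n$. Put $\zeta:=\lambda\sum t_iz_i$. If $\lambda\sum t_i\le1$, convexity and $\sigma(0)=0$ give $\sigma(\zeta)\le\lambda\sum t_i\sigma(z_i)$. So every sufficiently small $\lambda>0$ has the required properties.

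(b) Take any orthonormal sequence, a small $\lambda$ with $\omega(\lambda)\le\lambda\varepsilon_n$, and $\zeta:=-\lambda d$.
\end{proof}

\section{Deflected Subgradient Algorithm (DSG)}\label{sec:DSG}

\subsection{Definition and Convergence Analysis}

We recall the method of \cite[Sections 4.1--4.2]{BL}. Its parameters are $\alpha>0$ and $\beta>\eta>0$.

\begin{algorithm}[DSG-1]\rm
Choose $(y_0,c_0)\in H\times\R_+$ and errors $r_k\ge0$ with $r_k\to0$. For $k=0,1,\dots$, do the following.

\noindent{\bf Step 1.} Find $(x_k,z_k)$ with $\Phi_{(y_k,c_k)}(x_k,z_k)\le q(y_k,c_k)+r_k$. Stop if $z_k=0$.

\noindent{\bf Step 2.} Choose $\alpha_k\in(0,\alpha)$ and a step-size $s_k$ with
\begin{equation}\label{eq:step}
\min\{\eta,\|A(z_k)\|+\|z_k\|\}\le s_k\le\max\{\beta,\sigma(z_k)+\|z_k\|\}.
\end{equation}
Set $y_{k+1}:=y_k-s_kA(z_k)$ and $c_{k+1}:=c_k+(1+\alpha_k)s_k\sigma(z_k)$.
\end{algorithm}

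In~\cite{BL}, Step 1 is repeated with a smaller error if $z_k=0$ and $r_k$ exceeds a tolerance. Our $r_k$ denotes the last error used. A \emph{run} is any sequence generated by DSG-1. It is \emph{exact} if all $r_k$ vanish, and \emph{bounded} if it is infinite and its dual sequence $\{(y_k,c_k)\}$ is bounded. We also use the following error condition from~\cite{BL}, which exact runs satisfy.
\begin{itemize}
\item[${\bf(\Gamma_0)}$] For some $R>0$, $r_k\le R\,\sigma(z_k)$ for all $k$.
\end{itemize}
We write $\sigma_k:=\sigma(z_k)$ and $v_k:=y_{k+1}-y_k$. The first two lemmas are routine, and we prove them because ${\bf(A_0)}$ is no longer available.

\begin{lemma}[bounded runs]\label{lem:bdd}
Consider a bounded run, and let $J_\delta:=\{k:\sigma_k>\delta\}$.
\begin{itemize}
\item[(a)] $\{c_k\}$ converges, $\sum_ks_k\sigma_k<\infty$, and $\sum_{k\in J_\delta}\|v_k\|<\infty$ for every $\delta>0$.
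\item[(b)] $\{z_k\}$ converges weakly to $0$.
\item[(c)] If ${\bf(A_2)}$ holds, then $\sum_k\|v_k\|^2<\infty$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The first two claims follow from $c_{k+1}-c_k\ge s_k\sigma_k$. Hence $\sum_{k\in J_\delta}s_k<\infty$. For all but finitely many $k\in J_\delta$ we therefore have $s_k<\eta$, and then \eqref{eq:step} gives
\begin{equation}\label{eq:small}
\|A(z_k)\|+\|z_k\|\le s_k,\qquad\|v_k\|\le\eta s_k.
\end{equation}

(b) Every subsequence has a further subsequence that either lies in some $J_\delta$ or satisfies $\sigma_k\to0$. In the first case $z_k\to0$ along it, by \eqref{eq:small}. In the second case it is bounded, and $\sigma$ vanishes at its weak accumulation points, so it converges weakly to $0$.

(c) For $k\notin J_{\bar\delta}$ the $z_k$ are bounded, so $s_k\le S$ for some $S$, and $\|v_k\|^2\le SLs_k\sigma_k$. Now apply (a).
\end{proof}

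\begin{lemma}[weak dual convergence]\label{lem:weak}
Consider a bounded run with $v_k\to0$. Then $M_P=M_D$, and all weak accumulation points of the dual sequence are dual solutions. If also $\sum_k\|v_k\|^2<\infty$ and ${\bf(\Gamma_0)}$ holds, the dual sequence converges weakly.
\end{lemma}
\begin{proof}
By \eqref{eq:step}, $\|v_k\|\ge\min\{\eta,\|A(z_k)\|\}\|A(z_k)\|$, so $A(z_k)\to0$. Step 1 now gives
\[
f(x_k,z_k)\le q(y_k,c_k)+o(1)\le M_P+o(1).
\]
By Lemma~\ref{lem:bdd}(b) and weak level-compactness, $\{x_k\}$ is bounded. Given a weak accumulation point $(\bar y,\bar c)$, take a subsequence along which $(x_k,y_k,c_k)$ converges weakly to some $(\bar x,\bar y,\bar c)$. Along it,
\[
M_P\le f(\bar x,0)\le\liminf f(x_k,z_k)\le\limsup q(y_k,c_k)\le q(\bar y,\bar c)\le M_D\le M_P.
\]
This proves the first assertion.

For any dual solution $(\bar y,\bar c)$ we have $\Phi_{(y_k,c_k)}(x_k,z_k)\le M_D+r_k\le\Phi_{(\bar y,\bar c)}(x_k,z_k)+r_k$. Therefore $\la A(z_k),\bar y-y_k\ra\le(\bar c-c_k)\sigma_k+r_k$, and ${\bf(\Gamma_0)}$ yields
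\begin{equation}\label{eq:fejer}
\|y_{k+1}-\bar y\|^2\le\|y_k-\bar y\|^2+\gamma_k,\qquad\gamma_k:=2(\bar c+R)s_k\sigma_k+\|v_k\|^2.
\end{equation}
Since $\sum\gamma_k<\infty$, the sequence $\{\|y_k-\bar y\|\}$ converges, and Fact~\ref{f:opial} applies.
\end{proof}

Case (a) of the next theorem contains \cite[Theorem 4.4(i)]{BL}.

\begin{theorem}[strong convergence for finite defect]\label{th:suff}
Let $\df(A,\sigma)<\infty$. The dual sequence of every bounded run is relatively compact in norm. It converges strongly to a dual solution if either
{\rm(a)} $\df(A,\sigma)=0$, or {\rm(b)} ${\bf(A_2)}$ and ${\bf(\Gamma_0)}$ hold.
\end{theorem}
\begin{proof}
Consider the linear subspace $V:=\{y\in H:\sum_k|\la v_k,y\ra|<\infty\}$. Let $y\in C$, with $n$ as in \eqref{eq:C}. The number $\la-v_k,y\ra$ is at most $ns_k\sigma_k$ for $k\notin J_{1/n}$, and at most $\|v_k\|\|y\|$ for $k\in J_{1/n}$. By Lemma~\ref{lem:bdd}(a), the positive parts of these numbers are summable. Their partial sums $\la y_0-y_m,y\ra$ are bounded, so the negative parts are summable too. Hence $C-C\subset V$, and $V$ has an algebraic complement $F$ with $\dim F\le\df(A,\sigma)$.

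With the norm $\|y\|+\sum_k|\la v_k,y\ra|$, the space $V$ is complete, because it is isometric to a closed subspace of $H\times\ell^1$. Addition is a continuous bijection from $V\times F$ onto $H$, so its inverse is continuous by the open mapping theorem. Consequently the projection $P$ onto $V$ along $F$ is bounded on $H$, and $y\mapsto(\la v_k,Py\ra)_k$ is a bounded operator from $H$ to $\ell^1$. By Fact~\ref{f:schur},
\[
\sup_{m>n}\|P^*(y_m-y_n)\|\le\sup_{\|y\|\le1}\sum_{k\ge n}|\la v_k,Py\ra|\longrightarrow0\qquad(n\to\infty).
\]
So $\{P^*y_k\}$ converges strongly. Since $I-P^*$ has finite rank, $\{y_k\}$ is relatively compact.

In case (a) we have $P=I$. Then $\{y_k\}$ converges strongly, $v_k\to0$, and Lemma~\ref{lem:weak} shows that the limit of the dual sequence is a dual solution. In case (b), Lemmas~\ref{lem:bdd}(c) and~\ref{lem:weak} give weak convergence to a dual solution, and relative compactness makes it strong.
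\end{proof}

The finite length argument of~\cite{BL} cannot give this theorem, as we now show.

\begin{example}[defect zero and infinite length]\rm
Let $X=H=\ell^2$, with unit vectors $e_1,e_2,\dots$. Let $A=I$ and $\sigma(z)=\|z^+\|+\|z\|^2$, where $z^+$ is the coordinatewise positive part. The cone $C$ contains all $y\ge0$, so the defect is zero. In \eqref{eq:E} take $f_0=0$, $T=I$ and $Q=\{-te_i:0\le t\le1,\ i\ge1\}$. Run the exact method with $y_0=(-1/i)_{i\ge1}$, $c_0=1$ and $s_k=1\in[\eta,\beta]$.

Inductively, $y_k$ has negative coordinates and $z_k=-t_ke_i$, where $i$ maximizes $|y_{k,i}|$ and $t_k=|y_{k,i}|/(2c_k)$. Hence $\|y_{k+1}\|^2\le\|y_k\|^2-3t_k^2$. Thus $\sum\sigma_k=\sum t_k^2<\infty$, the run is bounded, and $\|y_k\|_\infty=2c_kt_k\to0$. Each step increases a single coordinate, so $\sum_k\|v_k\|=\sum_i1/i=\infty$.
\end{example}

\subsection{A Counterexample for the Inexact Method}

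In \cite[Theorem 4.4(i)]{BL}, as in Theorem~\ref{th:suff}(a), the errors only have to tend to zero. Under ${\bf(A_2)}$, this freedom is enough to destroy strong convergence whenever the defect is positive.

\begin{theorem}[failure for positive defect]\label{th:inexact}
Assume ${\bf(A_2)}$ and $\df(A,\sigma)\ge1$. Given $(y_0,c_0)$, $\{\alpha_k\}\subset(0,\alpha)$ and a constant step-size $s\in[\eta,\beta]$, there are a problem with $M_P=M_D$ and a bounded run with these data for which $\{y_k\}$ does not converge strongly.
\end{theorem}
\begin{proof}
Let $0<\delta\le\bar\delta$, and let $v$ satisfy $p_\delta(v)<\delta$. Choose a finite family with $t_i\ge0$ and $\sigma(\zeta_i)\le\delta$ such that $v':=\sum t_iA(\zeta_i)$ satisfies $\|v-v'\|+\sum t_i\sigma(\zeta_i)<\delta$. Take an integer $N>\sum t_i/s$. Draw $z^1,\dots,z^N$ independently, choosing $\zeta_i$ with probability $t_i/(Ns)$ and $0$ with the remaining probability. By ${\bf(A_2)}$,
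\[
\mathbb E\,sA(z^l)=v'/N,\qquad \mathbb E\,s\sigma(z^l)\le\delta/N,\qquad\mathbb E\|sA(z^l)\|^2\le sL\delta/N.
\]
By Fact~\ref{f:doob}, some outcome satisfies
\begin{equation}\label{eq:block}
\max_{m\le N}\Big\|s\sum_{l\le m}A(z^l)-\frac mNv'\Big\|^2+s\sum_{l\le N}\sigma(z^l)\le(4sL+1)\delta.
\end{equation}
Call this list a block for $v$. Put $\mu(\delta):=\delta+\sqrt{(4sL+1)\delta}$. The partial sums $s\sum_{l\le m}A(z^l)$ stay within $\mu(\delta)$ of the segment $[0,v]$, and the last one is within $\mu(\delta)$ of $v$.

Let $\delta_n:=2^{-n}\bar\delta$. Lemma~\ref{lem:cheap} with $F=\{0\}$ gives unit vectors $e_n$, not necessarily distinct, with $p_{\delta_n}(\pm e_n)<\delta_n$. Concatenate blocks for $e_0,-e_0,e_1,-e_1,\dots$ and delete the zero entries. Call the result $\{z_k\}$, and define $(y_k,c_k)$ by Step 2. By \eqref{eq:block}, $\sum\sigma_k<\infty$, so $\{c_k\}$ is bounded. Also
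\[
\|y_k\|\le\rho:=\|y_0\|+1+2\sum_n\mu(\delta_n)<\infty.
\]
The block for $e_n$ moves $y_k$ by at least $1-\mu(\delta_n)$, so $\{y_k\}$ is infinite and is not Cauchy.

In \eqref{eq:E} take $X=H$, $T=I$, $Q=\{\sigma\le\bar\delta\}$ and $f_0=\rho\sqrt{L\sigma}$. By ${\bf(A_2)}$, $q(y,c)=0=M_P$ whenever $\|y\|\le\rho$. Hence $x_k:=z_k$ satisfies Step 1 with $r_k:=2\rho\sqrt{L\sigma_k}+c_k\sigma_k$, and $r_k\to0$.
\end{proof}

\subsection{A Counterexample for the Exact Method}

In the last proof the errors steer the iterates. In our main result the problem itself must do so. Let
\[
\Delta:=\Big\{x=(x_j)_{j\ge0}\in\ell^2:x\ge0,\ \sum_jx_j\le1\Big\},
\]
and let $\Delta_0$ be the set of points of $\Delta$ with coordinates in $\{0,1\}$. Both sets are weakly compact. The theorem does not assume ${\bf(A_2)}$.

\begin{theorem}[failure for flat pairs]\label{th:main}
Let $(A,\sigma)$ be flat and let $M\ge1$. There is a problem \eqref{eq:E} with $X=\ell^2$, $Q=\Delta_0$ and $f_0$ linear and continuous, with the following properties.
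\begin{itemize}
\item[(i)] The primal solution is unique, $M_P=M_D$, a dual solution exists, and every subproblem has an exact solution.
\item[(ii)] Every run of DSG-1 with
\[
\max\{\|y_0\|,c_0,\alpha,\beta\}\le M\qquad\text{and}\qquad r_k\le M\sigma(z_k)\ \text{ for all }k
\]
is infinite and bounded. Its dual sequence converges weakly to a dual solution and has no strongly convergent subsequence.
\end{itemize}
If $A$ is bounded and linear and $\sigma$ is convex, the same holds with $Q=\Delta$, so that the problem is a linear program.
\end{theorem}
\begin{proof}
Each variable of the problem will push the multiplier along one edge of the polygon, and much more weakly than the preceding variable does.

\smallskip\noindent\emph{Construction of the problem.}
Apply Definition~\ref{def:flat} with $\varepsilon_n:=10^{-3}2^{-n}/M$, and build the polygon of Section~\ref{sec:pre} on the resulting sequence $\{e_n\}$. Put $\kappa_j:=10^{-3}2^{-n(j)}$. By \eqref{eq:flat} we can choose $\lambda_j>0$ and $\zeta_j\in H$ successively so that, with $w_j:=\kappa_j\lambda_j$ and $G_j:=-A(\zeta_j)$,
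\begin{equation}\label{eq:choice}
\|G_j-\lambda_jd_j\|\le w_j,\quad\sigma(\zeta_j)\le\frac{w_j}M,\quad\|\zeta_j\|\le2^{-j-1},\quad\lambda_j\le\frac{\kappa_j}8,\quad\lambda_{j+1}\le w_j.
\end{equation}
In particular $\{\lambda_j\}$ decreases geometrically, and $\|G_j\|^2\le4\lambda_j^2\le w_j/2$. Define
\[
a_j(y):=2w_j+\la G_j,y\ra,\qquad Tx:=\sum_jx_j\zeta_j,\qquad f_0(x):=4M\sum_ja_j(e_0)\,x_j.
\]
Both $T$ and $f_0$ are bounded on $\ell^2$. For $x\in Q$ we have
\begin{equation}\label{eq:lin}
-A(Tx)=\sum_jx_jG_j,\qquad\sigma(Tx)\le\frac1M\sum_jx_jw_j.
\end{equation}
This is immediate when $Q=\Delta_0$. When $Q=\Delta$, it follows from the linearity and continuity of $A$ and the convexity and lower semicontinuity of $\sigma$. With $\hat y:=e_0+y/(4M)$ and $\hat c:=c/(4M)$, we get
\begin{equation}\label{eq:sub}
\frac1{4M}\Phi_{(y,c)}(x,Tx)=\sum_jx_ja_j(\hat y)+\hat c\,\sigma(Tx),\qquad x\in Q.
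\end{equation}

The function in \eqref{eq:sub} is w-lsc on $Q$, so it attains its minimum. If $x$ is feasible, then $\sum x_jG_j=0$ and $f_0(x)=8M\sum w_jx_j$. Hence $0$ is the only primal solution and $M_P=0$. By \eqref{eq:sub}, $q(-4Me_0,0)=0$. This proves (i).

\smallskip\noindent\emph{Estimates for one iteration.}
Consider a run as in (ii). Define $\hat y_k$ and $\hat c_k$ as above, and put
\[
\hat s_k:=\frac{s_k}{4M},\qquad g_k:=-A(z_k)=\sum_ix_{k,i}G_i,\qquad m_k:=\sum_ix_{k,i}w_i.
\]
Then $\hat y_{k+1}=\hat y_k+\hat s_kg_k$, $\|\hat y_0-e_0\|\le1/4$ and $\hat c_0\le1/4$. By \eqref{eq:choice} and \eqref{eq:lin}, $\sigma_k\le m_k/M$ and $\sigma_k+\|z_k\|\le1$. Using \eqref{eq:step}, Step 2 and Jensen's inequality, we obtain
\begin{equation}\label{eq:one}
\hat s_k\le\frac14,\qquad\frac{r_k}{4M}\le\frac{m_k}4,\qquad\hat c_{k+1}-\hat c_k\le2\hat s_km_k,\qquad\|g_k\|^2\le\frac{m_k}2.
\end{equation}
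Suppose that $\hat c_k\le1$. Comparing $x_k$ with the $j$th unit vector in \eqref{eq:sub} gives
\begin{equation}\label{eq:opt}
2m_k+\la g_k,\hat y_k\ra=\sum_ix_{k,i}a_i(\hat y_k)\le a_j(\hat y_k)+w_j+\frac{m_k}4\qquad\text{for every }j.
\end{equation}

Now let $u$ lie on edge $j$. Since $\|u\|\le1$, we have $w_i\le a_i(u)-\lambda_i\la d_i,u\ra\le3w_i$ for every $i$. By Lemma~\ref{lem:poly}(b), the number $\lambda_i\la d_i,u\ra$ is nonnegative for $i<j$ and nonpositive for $i=j$. For $i>j$ it is at least $-\lambda_{j+1}\ge-w_j$. Therefore
\[
\sum_ix_{k,i}a_i(u)\ge m_k+\lambda_j\la d_j,u\ra-w_j\ge m_k+a_j(u)-4w_j.
\]
Subtracting this from \eqref{eq:opt} yields
\begin{equation}\label{eq:mono}
\la g_k-G_j,\hat y_k-u\ra\le5w_j-\tfrac34m_k.
\end{equation}

\smallskip\noindent\emph{The multipliers follow the polygon.}
Let $u(\tau)$, $\tau\ge0$, start at $e_0$ and traverse each edge $j$ with velocity $\lambda_jd_j$. The polygon has infinite length and $\lambda_j\le1$, so only finitely many edges are traversed in bounded time. Let $w(\tau):=w_j$ while edge $j$ is being traversed. By Lemma~\ref{lem:poly}(c),
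\begin{equation}\label{eq:int}
\int_0^\infty w(\tau)\,d\tau=\sum_j\kappa_j\ell_j\le10^{-3}\pi.
\end{equation}
Put $\tau_k:=\sum_{i<k}\hat s_i$. We claim that, at every iteration $k$ which the run reaches,
\begin{equation}\label{eq:track}
\|\hat y_k-u(\tau_k)\|^2+\sum_{i<k}\hat s_im_i\le\frac1{16}+14\int_0^{\tau_k}w(\tau)\,d\tau.
\end{equation}
By \eqref{eq:int} the right side is less than $1/8$. So \eqref{eq:track} and \eqref{eq:one} imply
\begin{equation}\label{eq:close}
\|\hat y_k-u(\tau_k)\|\le0.4,\qquad\|\hat y_k\|\le2,\qquad\hat c_k\le1.
\end{equation}

The claim holds for $k=0$. Assume it for $k$, and suppose that Step 2 is performed. For $\tau\in[\tau_k,\tau_{k+1}]$ let $E(\tau):=\hat y_k+(\tau-\tau_k)g_k-u(\tau)$. This function is continuous and piecewise affine, and $\|E(\tau)\|\le0.4+\frac14(\|g_k\|+\lambda_0)\le1$. When $u=u(\tau)$ is interior to edge $j$, the estimates \eqref{eq:mono}, \eqref{eq:one} and \eqref{eq:choice} give
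\begin{align*}
\frac12\frac d{d\tau}\|E\|^2
&=\la g_k-G_j,\hat y_k-u\ra+(\tau-\tau_k)\la g_k-G_j,g_k\ra+\la G_j-\lambda_jd_j,E\ra\\
&\le5w_j-\tfrac34m_k+\tfrac14\big(\tfrac32\|g_k\|^2+\tfrac12\|G_j\|^2\big)+w_j\\
&\le7w_j-\tfrac12m_k.
\end{align*}
Integration over $[\tau_k,\tau_{k+1}]$ proves \eqref{eq:track} for $k+1$.

\smallskip\noindent\emph{The run does not stop, and $\tau_k\to\infty$.}
Suppose that $u(\tau_k)$ lies on an edge of quarter $n$. By Lemma~\ref{lem:poly}(a), $\la u(\tau_k),e_\nu\ra\ge0.9/\sqrt2>0.6$ for some $\nu\in\{n,n+1\}$. Then $\la\hat y_k,e_\nu\ra\ge0.2$ by \eqref{eq:close}. Let $j$ be the last edge of quarter $\nu$, so that $d_j=-e_\nu$. We have $a_j(\hat y_k)\le4w_j-0.2\lambda_j$, and \eqref{eq:opt} gives
\[
\la g_k,\hat y_k\ra\le5w_j-0.2\lambda_j\le-0.1\lambda_j.
\]
Hence $\|A(z_k)\|=\|g_k\|\ge\lambda_j/20$. In particular $z_k\ne0$, so the run is infinite, and it is bounded by \eqref{eq:close}. Moreover $s_k\ge\min\{\eta,\lambda_j/20\}$ by \eqref{eq:step}. If $\{\tau_k\}$ were bounded, only finitely many indices $j$ would occur here, and the step-sizes would be bounded away from zero. This contradiction shows that $\tau_k\to\infty$.

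\smallskip\noindent\emph{Conclusion.}
For fixed $k$ and all large $l$, the vectors $u(\tau_k)$ and $u(\tau_l)$ are orthogonal. By \eqref{eq:close} and Lemma~\ref{lem:poly}(a),
\[
\|\hat y_k-\hat y_l\|\ge0.9\sqrt2-0.8>0.4.
\]
So no subsequence of $\{y_k\}$ is Cauchy. Finally, \eqref{eq:one} and \eqref{eq:track} give $\sum\hat s_k^2\|g_k\|^2\le\sum\hat s_km_k<\infty$. Thus $\sum\|v_k\|^2<\infty$, and Lemma~\ref{lem:weak} gives weak convergence to a dual solution.
\end{proof}

\subsection{Characterization of Strong Dual Convergence}

We now combine the three theorems. The parameters $\alpha$, $\beta$ and $\eta$ are arbitrary but fixed.

\begin{corollary}[necessary and sufficient conditions]\label{cor:char}
Assume ${\bf(A_2)}$.
\begin{itemize}
\item[(i)] The dual sequences of all bounded runs, on all problems, converge strongly if and only if $\df(A,\sigma)=0$.
\item[(ii)] If $A$ is bounded and linear and $\sigma$ is convex, the following are equivalent.
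\begin{itemize}
\item[(a)] $\df(A,\sigma)<\infty$.
\item[(b)] On every problem, the dual sequence of every bounded run satisfying ${\bf(\Gamma_0)}$ converges strongly to a dual solution.
\item[(c)] On every linear program \eqref{eq:E} with $Q=\Delta$, the dual sequence of every bounded exact run has a strongly convergent subsequence.
\end{itemize}
\end{itemize}
\end{corollary}
\begin{proof}
Part (i) follows from Theorems~\ref{th:suff}(a) and~\ref{th:inexact}. In (ii), Theorem~\ref{th:suff}(b) shows that (a) implies (b), and (b) clearly implies (c). If (a) fails, then (c) fails by Lemma~\ref{lem:flat}(a) and Theorem~\ref{th:main}.
\end{proof}

For common Lagrangians the criterion can be made explicit.

\begin{corollary}[three families of Lagrangians]\label{cor:ex}
Consider the property that the dual sequences of all bounded exact runs, on all problems, converge strongly.
\begin{itemize}
\item[(a)] If $\dim H=\infty$, $A=I$ and $\sigma=\omega(\|\cdot\|)$, it holds if and only if $\liminf_{t\downarrow0}\omega(t)/t>0$. In particular it fails for $\sigma=\|\cdot\|^p$ with any $p>1$.
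\item[(b)] If $H=L^2(0,1)$, $A=I$ and $\sigma=\|\cdot\|_{L^p}+\|\cdot\|_{L^2}^2$ with $1\le p\le2$, it holds if and only if $p=2$.
\item[(c)] If $A$ is bounded and linear and $\sigma=\|\cdot\|^2$, it holds if and only if $A$ has finite rank.
\end{itemize}
\end{corollary}
\begin{proof}
(a) If the lower limit is zero, use Lemma~\ref{lem:flat}(b) and Theorem~\ref{th:main}. Otherwise $\omega(t)\ge\kappa t$ on $[0,t_0]$ for some $\kappa,t_0>0$. Since $\sigma$ is an augmenting function, $\inf_{t\ge t_0}\omega(t)>0$. Hence $C=H$, and Theorem~\ref{th:suff}(a) applies.

In (b) and (c), ${\bf(A_2)}$ holds and we use Corollary~\ref{cor:char}(ii) with \eqref{eq:Cconv}. In (b), $C=L^{p'}$, where $1/p+1/p'=1$. For $p<2$ this subspace has infinite codimension, because there are infinitely many disjointly supported functions in $L^2\setminus L^{p'}$. In (c), $C=\ker A^*$, whose codimension is finite exactly when $A$ has finite rank.
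\end{proof}

Our last example shows that convexity cannot be dropped from Corollary~\ref{cor:char}(ii).

\begin{example}[a nonconvex augmenting function]\label{ex:axes}\rm
Let $H=\ell^2$ and $A=I$. Let $\sigma(z)=\|z\|^2$ if $z$ has at most one nonzero coordinate, and $\sigma(z)=+\infty$ otherwise. Then ${\bf(A_2)}$ holds and $C=\{0\}$, so the defect is infinite. In a bounded run satisfying ${\bf(\Gamma_0)}$, the sequence $\{y_k\}$ converges weakly to some $\bar y$ for which \eqref{eq:fejer} holds with $\sum\gamma_k<\infty$. Let $\Pi_N$ set the first $N$ coordinates to zero. Each step changes one coordinate, so \eqref{eq:fejer} also holds for the vectors $\Pi_N(y_k-\bar y)$. Hence, for all $n$ and $N$,
\[
\limsup_k\|y_k-\bar y\|^2=\limsup_k\|\Pi_N(y_k-\bar y)\|^2\le\|\Pi_N(y_n-\bar y)\|^2+\sum_{k\ge n}\gamma_k.
\]
Letting $N\to\infty$ and then $n\to\infty$ shows that the convergence is strong.
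\end{example}

\section{Concluding Remarks}\label{sec:end}

In the strong convergence theorem of Burachik and Liu for bounded dual sequences, ${\bf(A_0)}$ can be replaced by the condition that the defect is zero. Among pairs satisfying ${\bf(A_2)}$, no weaker condition will do. If moreover $A$ is bounded and linear and $\sigma$ is convex, solving the subproblems exactly extends the theorem to finite defect and no further. Corollary~\ref{cor:ex}(b) is relevant to problems in function spaces: the $L^1$ term grows linearly along every ray, and yet it does not guarantee convergence of the multipliers in the norm of $L^2$.

Two questions remain open. Our positive results assume that the dual sequence is bounded, and we have not determined when the existence of a dual solution implies this without ${\bf(A_0)}$. Also, for the exact method with nonlinear $A$ or nonconvex $\sigma$, finite defect is sufficient under ${\bf(A_2)}$ and flatness is an obstruction, but Example~\ref{ex:axes} shows that the defect alone does not decide the remaining cases.

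\end{document}
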